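# Performance bounds with optimal exponent for predictive control of individually steered agents in the mean-field limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control (MPC) for $M$ interacting first-order agents on a torus, with or without independent noise. Each agent has its own unconstrained, quadratically penalized control. For every Lipschitz interaction and state cost, we prove that MPC with horizon $T$, sampling step at most $T/2$ and no terminal condition has a long-run average cost within $C/\sqrt T$ of the optimum. The constant is explicit and independent of $M$ and of the noise level, and the bound also holds in the mean-field limit. No convexity, turnpike property or regularity of the feedback is assumed. The exponent is optimal. For every noise level and every $\alpha>1/2$ we construct a Lipschitz mean-field system on the circle for which, for all large $T$ and sampling steps at most one, MPC loses at least $T^{-\alpha}$ per unit time from a suitable initial state. A quadratic weight along the horizon improves the upper bound to order $1/T$ for bounded sampling steps.

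## 1 Introduction

Opinion formation, synchronization and swarming are commonly modeled by large systems of interacting agents. As the number $M$ of agents grows, the individual trajectories are replaced by a distribution that solves a kinetic equation. Control problems have been posed at both levels [1, 11]. Over long times their exact solution is rarely computable.

Model predictive control solves a problem with a finite horizon $T$, applies the first part of the solution and starts again. The basic question is how much is lost in this way, and whether the horizon needed for a given accuracy grows with $M$.

Herty and Zanella [14] addressed this question by carrying Grüne's estimate [12] to the mean-field limit. They consider discrete time and a control common to all agents. They assume that the running cost can be driven to zero exponentially fast and that the MPC feedback is continuous in the Wasserstein distance, both uniformly in $M$. The first hypothesis excludes problems in which a cost is paid forever. The second is hard to verify, since minimizers of a nonconvex problem may jump.

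For persistent costs, the known MPC estimates rely on ergodicity [15], or on dissipativity and turnpike properties with respect to a steady, periodic or stationary regime [13, 19, 21]. In discrete time, MPC may remain suboptimal for arbitrarily long horizons [19]. For mean-field control, turnpike estimates uniform in $M$ are available for linear-quadratic models [3] and under semiconvexity and logarithmic Sobolev conditions [26]. Without such structure, the optimal long-time behavior need not be stationary [18].

The closest general results concern the value function. For smooth mean-field problems with noise, Cardaliaguet and Masoero [5] prove, without a rate, that it converges once its linear growth is subtracted. In fixed dimension and for smooth data, Cagnetti, Gomes, Mitake and Tran [4] obtain algebraic decay of the time derivative for a regularized Hamilton–Jacobi equation.

The purpose of this work is to determine the worst-case exponent of the loss when interaction and state cost are arbitrary Lipschitz functions. We work in continuous time on a torus, and each agent has its own quadratically penalized control. We show that the cost of MPC on $[0,S]$ and the optimal cost $V_S$ satisfy
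$$
J_S^{MPC}\le V_S+10A+\frac{85A}{\sqrt T}\,S ,
$$
where $A$ is explicit and does not depend on $M\in\mathbb N\cup\{\infty\}$ or on the noise. We then show that no larger exponent is possible uniformly in $M$.

The upper bound is obtained by changing the speed of a trajectory. Such time changes are a classical tool in qualitative convergence proofs for first-order Hamilton–Jacobi equations [2, 8]. To use them with noise we rescale Nelson's current velocity [20, 7], which we estimate uniformly in $M$. The lower bound uses a calibration argument, as in weak KAM theory [9], on a system in which MPC postpones its departure forever.

Section 2 fixes the notation and gives an example. Section 3 proves the performance bound and Section 4 its sharpness. Section 5 treats a weighted cost, for which a statement on common controls is also available. Two appendices contain the probabilistic tools.

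## 2 Notation and a guiding example

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and equip the probability measures $\mathcal P(\mathbb T^d)$ with the Kantorovich–Rubinstein distance $\mathbf d_1$. Throughout, $\sigma\ge0$, $\nu>0$, and
$$
b:\mathbb T^d\times\mathcal P(\mathbb T^d)\to\mathbb R^d,\qquad F:\mathcal P(\mathbb T^d)\to[0,\infty)
$$
are Lipschitz. We set $\bar b=\sup|b|$, $\bar F=\sup F$ and
$$
A=\bar F+\nu(\bar b+\sqrt d)^2 .
$$

With $m_X=\frac1M\sum_i\delta_{X^i}$ and independent Brownian motions $W^i$, the agents obey
$$
dX^i=\big(b(X^i,m_X)+u^i\big)\,dt+\sqrt{2\sigma}\,dW^i,\qquad i=1,\dots,M. \tag{2.1}
$$
Their running cost is $\mathbb E\big[F(m_X)+\frac\nu{2M}\sum_i|u^i|^2\big]$. The mean-field problem, labeled $M=\infty$, is
$$
\partial_tf+\operatorname{div}\big((b(x,f)+u)f\big)=\sigma\Delta f, \tag{2.2}
$$
with running cost $F(f)+\frac\nu2\int|u|^2df$.

Both problems can be written for a law $\rho$ on a torus $\mathbb T^n$.

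- For $M<\infty$, let $n=Md$, $B(x,\rho)=(b(x^i,m_x))_{i=1}^M$ and $\mathcal F(\rho)=\int F(m_x)\,d\rho(x)$.
- For $M=\infty$, let $n=d$, $B=b$ and $\mathcal F=F$.

In both cases we put $\|\xi\|^2=\frac dn|\xi|^2$ for $\xi\in\mathbb R^n$, and $\|u\|_\rho^2=\int\|u\|^2d\rho$. Then $\|B\|\le\bar b$.

**Definition 1.** A *plan* on $[0,T]$ is a weakly continuous curve $\rho_t\in\mathcal P(\mathbb T^n)$ together with a Borel field $u\in L^2(\rho_t\,dt)$ such that, in distributions,
$$
\partial_t\rho+\operatorname{div}(a\rho)=\sigma\Delta\rho,\qquad a_t=B(\cdot,\rho_t)+u_t .
$$
Its running cost is $\ell(t)=\mathcal F(\rho_t)+\frac\nu2\|u_t\|_{\rho_t}^2$. The *value* $V_T(\rho)$ is the infimum of $\int_0^T\ell$ over plans starting at $\rho$. We write $V_T^M$ when $M$ matters.

Plans can be restricted and concatenated. The *idle plan* $u=-B$ exists from every $\rho$ and has $\ell\le A$. Every plan is realized by a stochastic process, and for $M<\infty$ the number $V_T(\delta_z)$ is the usual value of (2.1) started at $z$; see Appendix A.

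**Definition 2.** An *MPC loop* with horizon $T$, step $0<h\le T/2$ and tolerance $\eta\ge0$ operates as follows. At time $ih$ its state $\mu_i$ is $\delta_{X_{ih}}$ if $M<\infty$, and $f_{ih}$ if $M=\infty$. A plan from $\mu_i$ with cost at most $V_T(\mu_i)+\eta h$ is selected and run for a time $h$. The selection may be any measurable function of the past. For $S\in h\mathbb N$, the expected cost accumulated on $[0,S]$ is denoted by $J_S^{MPC}$.

**Example 1.** Consider alignment on the circle with a phase lag $\phi$, and a cost that rewards synchronization:
$$
b(x,f)=\int\sin\big(2\pi(y-x)-\phi\big)\,df(y),\qquad F(f)=1-\Big|\int e^{2\pi \mathrm ix}df\Big|^2 .
$$
The cost is concave in $f$, and rotation invariance prevents a nonuniform optimal state from being unique. Here $A\le1+4\nu$. Theorem 1 bounds the long-run loss of exact MPC by $85(1+4\nu)/\sqrt T$, for all $M$, $\sigma$ and $\phi$.

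## 3 Optimality estimate for the MPC cost, uniformly in the number of agents

**Theorem 1.** *In the setting of Section 2, let $M\in\mathbb N\cup\{\infty\}$. Every MPC loop satisfies, for all $S\in h\mathbb N$,*
$$
J_S^{MPC}\le V_S(\mu_0)+10A+\Big(\frac{85A}{\sqrt T}+\eta\Big)S. \tag{3.1}
$$

The proof rests on an estimate of $V_{T+h}-V_T$. We first determine $V_T$ up to a bounded error.

**Lemma 1.** *There is $c_M\in[0,A]$ such that, for all $T>0$ and all $\rho,\rho'$,*
$$
|V_T(\rho)-V_T(\rho')|\le5A,\qquad |V_T(\rho)-c_MT|\le5A .
$$

*Proof.* Let $(\rho'_t,u'_t)$ be a plan from $\rho'$. If it costs more than $A$ on every interval $[j,j+1]\subset[0,T]$ with integer $j$, its total cost is at least $A\lfloor T\rfloor\ge V_T(\rho)-A$.

Otherwise let $[j,j+1]$ be the first such interval on which its cost $J'$ is at most $A$. From $\rho$, use the idle plan until time $j$. This costs no more than the given plan does on $[0,j]$.

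Let $X'$ realize the given plan, and let $Y$ be an independent variable with the law reached by the idle plan. Choose $\xi\in[-\frac12,\frac12)^n$ with $Y=X_j'+\xi$ on the torus, and put
$$
X_t=X'_t+(j+1-t)\xi,\qquad j\le t\le j+1.
$$
The control of $X$ differs from $u'_t(X'_t)$ by at most $2\bar b+\sqrt d/2$ in the norm $\|\cdot\|$. By (A2), $X$ yields a plan that reaches $\rho'_{j+1}$ at a cost of at most
$$
\bar F+2J'+\nu(2\bar b+\sqrt d/2)^2\le J'+5A .
$$
Following the given plan afterwards proves the first inequality.

Now let $\overline V_T=\sup_\rho V_T$, $\underline V_T=\inf_\rho V_T$ and $c_M=\inf_T\overline V_T/T$. Restriction and concatenation give
$$
k\underline V_T\le\underline V_{kT}\le\lceil kT/S\rceil\,\overline V_S\qquad(k\in\mathbb N,\ S>0).
$$
Hence $\underline V_T\le c_MT\le\overline V_T$, and the second inequality follows from the first. ∎

Thus $c_M$ is the optimal long-run average cost. Lemma 1 says nothing useful about short increments of $V_T$. To control them we will change the speed of a plan, and this requires writing the diffusion as a transport term.

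**Lemma 2.** *For every plan on $[0,T]$, $T>1$, there is a field $g$ with $\sigma\nabla\rho=g\rho$ in distributions on $(1,T)\times\mathbb T^n$, and*
$$
\Big(\int_1^T\|g_t\|_{\rho_t}^2dt\Big)^{1/2}\le\sqrt d+\Big(\int_0^T\|a_t\|_{\rho_t}^2dt\Big)^{1/2}.
$$

*Proof.* If $\sigma=0$, take $g=0$. Otherwise convolve $\rho$ and $a\rho$ in space with a heat kernel. The equation is preserved and $\int|a|^2d\rho$ does not increase. So we may first assume that $\rho$ is positive, smooth in space and absolutely continuous in time. Set
$$
H=\int\rho\log\rho\ge0,\qquad I=\int\frac{|\nabla\rho|^2}\rho,\qquad N^2=\int|a|^2\rho .
$$

A positive function $\varphi$ on the circle with mean $\bar\varphi$ satisfies
$$
\int\varphi\log(\varphi/\bar\varphi)\le\max\varphi-\bar\varphi\le\tfrac12\int|\varphi'|.
$$
The entropy with respect to a product measure is at most the sum of the averaged one-variable entropies [17, Proposition 5.6]. Therefore
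$$
H\le\tfrac12\sum_{i=1}^n\int|\partial_i\rho|\le\tfrac12\sqrt{nI}.
$$

The equation gives $H'\le N\sqrt I-\sigma I$. With $\chi=\min(t,1)$ and $y=\chi\sigma\sqrt I$ we obtain
$$
(\chi^2\sigma H)'\le\big(\sqrt n\,\mathbf 1_{t<1}+N\big)y-y^2 .
$$
Integration and the Cauchy–Schwarz inequality yield $\|y\|_{L^2(0,T)}\le\sqrt n+\|N\|_{L^2(0,T)}$. Hence, for test fields $\zeta$ supported in $(1,T)\times\mathbb T^n$,
$$
\Big|\sigma\iint\operatorname{div}\zeta\,d\rho_t\,dt\Big|\le\Big(\sqrt n+\Big(\iint|a|^2d\rho_t\,dt\Big)^{1/2}\Big)\Big(\iint|\zeta|^2d\rho_t\,dt\Big)^{1/2}.
$$
This inequality survives the removal of the convolution. The Riesz representation theorem provides $g$, and multiplication by $\sqrt{d/n}$ gives the stated bound. ∎

**Proposition 1.** *For all $\rho$ and all $T,h>0$,*
$$
V_{T+h}(\rho)-V_T(\rho)\le h\Big(c_M+\frac{60A}{\sqrt T}\Big).
$$

*Proof.* For $T<9$, append the idle plan. For $h\ge\sqrt T$, use Lemma 1. Assume now that $T\ge9$ and $h\le\sqrt T$.

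Fix $\kappa>0$ and a plan from $\rho$ with cost $J\le\min\{V_T(\rho)+\kappa,AT\}$. On $(1,T)$ the field $v=a-g$ satisfies $\partial_t\rho+\operatorname{div}(v\rho)=0$. Since $\nu\int_0^T\|u_t\|_{\rho_t}^2dt\le2AT$, Lemma 2 gives
$$
K:=\frac\nu2\int_1^T\|v_t\|_{\rho_t}^2dt\le\frac12\Big(\sqrt{\nu d}+2\bar b\sqrt{\nu T}+2\sqrt{2AT}\Big)^2\le12AT .
$$

Let $\tau=T-1$, $r\ge-\sqrt T$ and $\theta=1+r/\tau$. Keep the plan on $[0,1]$, and for $0\le s\le\tau$ define
$$
\tilde\rho_{1+\theta s}=\rho_{1+s},\qquad \tilde u_{1+\theta s}=u_{1+s}+(\theta^{-1}-1)v_{1+s}.
$$
The new drift is $v/\theta+g$, and $\operatorname{div}(g\rho)=\sigma\Delta\rho$. So this is a plan on $[0,T+r]$ with the same diffusion coefficient.

Expanding the square shows that its cost is exactly
$$
J+rE+\frac{Kr^2}{\tau(\tau+r)},\qquad E=\frac1\tau\int_1^T\big(\ell-\nu\langle u_t,v_t\rangle_{\rho_t}\big)dt .
$$
The number $E$ does not depend on $r$. As $\tau\ge8T/9$ and $\tau+r\ge5T/9$,
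$$
V_{T+r}(\rho)\le V_T(\rho)+\kappa+rE+25A\,r^2/T. \tag{3.2}
$$
The choice $r=-\sqrt T$, together with Lemma 1, gives
$$
E\le c_M+(35A+\kappa)/\sqrt T.
$$
Insert this in (3.2) with $r=h$ and let $\kappa\to0$. ∎

*Proof of Theorem 1.* Let $(\rho_t,u_t)$ be the plan selected at step $i$, and let $j_i$ be its cost on $[0,h]$. Proposition 1, applied with the horizon $T-h\ge T/2$, gives
$$
V_T(\mu_i)+\eta h\ge j_i+V_{T-h}(\rho_h)\ge j_i+V_T(\rho_h)-h\Big(c_M+\frac{85A}{\sqrt T}\Big).
$$
For $M=\infty$ we have $\rho_h=\mu_{i+1}$. For $M<\infty$, (A3) shows that $V_T(\rho_h)$ is at least the conditional expectation of $V_T(\mu_{i+1})$. Take expectations, sum over $i$ and use Lemma 1:
$$
J_S^{MPC}\le5A+\Big(c_M+\frac{85A}{\sqrt T}+\eta\Big)S. \tag{3.3}
$$
Finally, $c_MS\le V_S(\mu_0)+5A$. ∎

The two levels of description are linked by the following fixed-horizon statement. Results of this kind are due to Lacker [16]. Appendix B proves the version needed here.

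**Proposition 2.** *Fix $0<h\le T$ and let $m_{z^M}\to f_0$. Then $V_T^M(\delta_{z^M})\to V_T^\infty(f_0)$.*

*Let $X^M$ realize plans from $z^M$ with running costs $\ell^M$ and total costs $V_T^M(\delta_{z^M})+o(1)$. Every subsequence has a further subsequence along which $(m_{X^M_t})_{t\le T}$ converges in law, in the uniform topology, to the curve of a random mean-field plan from $f_0$. This plan is almost surely optimal, and its running cost satisfies*
$$
\mathbb E\int_0^h\ell\le\liminf\int_0^h\ell^M.
$$

Lemma 1 and Proposition 2 imply $c_M\to c_\infty$. Since $J_S^{MPC}\ge V_S(\mu_0)$, inequality (3.3) gives
$$
\Big|\frac{J_S^{MPC}}S-c_\infty\Big|\le\frac{85A}{\sqrt T}+\eta+\frac{5A}S+|c_M-c_\infty| .
$$
As $\eta\to0$, the average MPC cost therefore tends to the mean-field optimum however $M$, $T$ and $S$ tend to infinity.

## 4 Sharpness of the estimate in the mean-field limit

For fixed $M<\infty$ and $\sigma>0$, the Hopf–Cole transform linearizes the Bellman equation. The resulting spectral gap makes the loss exponentially small in $T$, with constants depending on $M$. The next theorem shows that in the mean-field limit even the exponent of Theorem 1 cannot be improved.

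**Theorem 2.** *Let $d=1$ and $\nu>0$. Consider either of the cases*

*(a) $\sigma\ge0$ and $\mathcal L(T)=T^{-\alpha}$ with $\alpha>1/2$;*

*(b) $\sigma=0$ and $\mathcal L(T)=T^{-1/2}(\log T)^{-19}$.*

*There are Lipschitz functions $b$ and $F\ge0$, independent of $T$, with the following property. For every sufficiently large $T$ there is an initial state $f_0$ such that every mean-field MPC loop from $f_0$ with $h\le1$ and $\eta=0$ stays at $f_0$, and*
$$
J_S^{MPC}\ge\mathcal L(T)\,S,\qquad V_S(f_0)\le5A\qquad(S\in h\mathbb N). \tag{4.1}
$$
*For $M$-agent loops with the same $T$ and $h$, tolerances $\eta_M\to0$ and initial data satisfying $m_{z^M}\to f_0$, one has for each $S\in h\mathbb N$*
$$
\liminf_MJ_S^{MPC}\ge\mathcal L(T)S,\qquad \lim_MV_S^M(\delta_{z^M})\le5A .
$$

The construction places long tracks in $\mathcal P(\mathbb T)$, along which the population is carried at no cost. Each track has a dead end, and waiting at its entrance costs $\delta$ per unit time. An optimal plan reaches the dead end exactly at time $T$. To do so it travels slightly slower than the drift, at a cost of roughly $\delta^2T$, and it waits briefly before departing. If $\delta^2T$ is small, this is cheaper than leaving the track. MPC only ever executes the wait.

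### 4.1 A curve that stays away from itself

Let $|\mu|_*=\sup\{\langle\zeta,\mu\rangle:\|\zeta\|_{C^2}\le1\}$. Since $|f-f'|_*\le\mathbf d_1(f,f')$, it suffices to construct data that are Lipschitz for $|\cdot|_*$. Primes on functions of $x$ denote derivatives in $x$.

In case (a), choose an integer $N\ge3$ with $\frac12+\frac6N<\alpha$ and set $\varepsilon(s)=(3+s)^{-1/N}$. In case (b), set $\varepsilon(s)=(\log(3+s))^{-6}$.

**Lemma 3.** *There are probability densities $\gamma_s\ge\frac12$ and functions $\psi_s$ on $\mathbb T$, for $s\ge0$, and constants $c_0\in(0,1]$ and $C$, such that:*

1. *the maps $s\mapsto\gamma_s,\psi_s,\psi_s'$ are $C^1$ into $C^2(\mathbb T)$ and are bounded together with their $s$-derivatives;*
2. *$\partial_s\gamma_s+(\gamma_s\psi_s')'=0$ and $\int(\psi_s')^2\gamma_s=1$;*
3. *$|\gamma_{s+\tau}-\gamma_s|_*\ge c_0\min\{\tau,\varepsilon(s)\}$ for $\tau\ge0$;*
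4. *$\sigma\|(\log\gamma_{s+\tau})'-(\log\gamma_s)'\|_\infty\le C|\gamma_{s+\tau}-\gamma_s|_*$ for $\tau\ge0$.*

*Proof.* In case (a), put $\omega_j=2^{j/(N+1)}$ and
$$
\gamma_s(x)=1+\frac1{2N+4}\Big[\varepsilon(s)\cos2\pi x+\sum_{j=0}^N\cos2\pi\big((j+2)x-\omega_js\big)\Big].
$$
Property 4 holds because all norms on trigonometric polynomials of a fixed degree are equivalent. For the same reason, $|\gamma_{s+\tau}-\gamma_s|_*$ is comparable to
$$
\varepsilon(s)-\varepsilon(s+\tau)+D(\tau),\qquad D(\tau)=\max_j\operatorname{dist}(\omega_j\tau,\mathbb Z).
$$
The numbers $\omega_0=1,\omega_1,\dots,\omega_N$ form a basis of a real number field. Hence $D(q)\ge cq^{-1/N}$ for all integers $q\ge1$ [22, Chapter II]. Property 3 now follows in three ranges.

- If $\tau\le\frac12$, then $D(\tau)\ge\tau$.
- If $\frac12<\tau\le3+s$, an integer $q$ nearest to $\tau$ satisfies $D(q)\le3D(\tau)$. Thus $D(\tau)\ge c\,\varepsilon(s)$.
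- If $\tau>3+s$, then $\varepsilon(s+\tau)\le2^{-1/N}\varepsilon(s)$.

In case (b), property 4 is trivial. Put
$$
\gamma_s(x)=1+\frac14\Big[\frac{\cos2\pi x}{\log(3+s)}+\sum_{j\ge2}j^{-4}\cos2\pi(jx-2^{-j}s)\Big].
$$
Testing with the $j$th Fourier mode gives
$$
|\gamma_{s+\tau}-\gamma_s|_*\ge cj^{-6}\operatorname{dist}(2^{-j}\tau,\mathbb Z)\qquad(j\ge2).
$$
For $\tau\le2$, take $j=2$. For $2<\tau\le(3+s)^2$, take $j$ with $2^{-j}\tau\in(\frac14,\frac12]$, so that $j\le C\log(3+s)$. For larger $\tau$, the first mode gives the lower bound $c/\log(3+s)$. This proves property 3.

In both cases $s\mapsto\gamma_s$ has two bounded continuous derivatives in $C^2(\mathbb T)$. Define $\psi_s$ by
$$
\gamma_s(x)\psi_s'(x)=\text{const}-\int_0^x\partial_s\gamma_s,\qquad\int_{\mathbb T}\psi_s'=0,\qquad\psi_s(0)=0 .
$$
The speed $(\int(\psi_s')^2\gamma_s)^{1/2}$ is at least $|\partial_s\gamma_s|_*\ge c_0$. It is bounded and has a bounded continuous derivative. Reparametrize by its integral and divide $\psi_s$ by the speed. This gives property 2. The change of parameter is bi-Lipschitz and fixes $0$, so the other properties persist with new constants. ∎

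### 4.2 The system

Multiplying $F$ by $\nu$ reduces the construction to $\nu=1$. For integers $k\ge k_0$, with $k_0$ large, let
$$
\varepsilon_k=\varepsilon((k+1)^2),\qquad\delta_k=\varepsilon_k^3/\sqrt k .
$$
On an interval $I_k=[k^2,e_k]$ with $e_k\ge k^2+1$, define
$$
\beta(s)=\min\{\sqrt{2\delta_k}+s-k^2,\ \varepsilon_k\},\qquad w(s)=(s-e_k+\delta_k)_+,
$$
$$
v=\sqrt{\beta^2+2w-2\delta_k},\qquad p=v-\beta .
$$
These will be the drift, the state cost, the optimal speed and the optimal control along the track. They satisfy
$$
\beta p+\tfrac12p^2=w-\delta_k,\qquad0\le-p\le2\delta_k/\beta\le\sqrt{2\delta_k}. \tag{4.2}
$$
Moreover, $p$ vanishes only at $e_k$, and $v$ vanishes only at $k^2$.

We call the part of $I_k$ where $\beta<\varepsilon_k$ the *ramp*. The integral of $1/v$ over the ramp is $\operatorname{arcosh}(\varepsilon_k/\sqrt{2\delta_k})=O(\log k)$. Beyond the ramp, $\varepsilon_k/2\le v\le\varepsilon_k$. Since $1/\varepsilon_k=o(k)$, we can choose $e_k$ so that
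$$
\int_{I_k}\frac{ds}{v(s)}=k-1. \tag{4.3}
$$
Then $e_k\le k^2+k$, so distinct intervals are at distance at least one.

On the set $\Gamma=\bigcup_k\gamma(I_k)$, define
$$
b(x,\gamma_s)=\sigma(\log\gamma_s)'(x)+\beta(s)\psi_s'(x),\qquad\tilde w(\gamma_s)=w(s).
$$
If $s\in I_k$ and $s+\tau\in\bigcup_jI_j$ with $\tau\ge0$, the increments of $\beta\psi'$ and $w$ are at most $C\min\{\tau,\varepsilon_k\}$. By Lemma 3, $b$ and $\tilde w$ are therefore bounded and Lipschitz on $\mathbb T\times\Gamma$ and $\Gamma$, respectively. Extend them by McShane's formula and truncation to bounded Lipschitz functions, with $\tilde w\ge0$. Set
$$
F(f)=\tilde w(f)+\Lambda\operatorname{dist}_*(f,\Gamma),
$$
where $\Lambda\ge1$ is fixed in Step 3 below. The constants $c,C$ that follow depend neither on $k$ nor on $\Lambda$.

### 4.3 Proof of Theorem 2

Let $k=\lfloor T\rfloor$ be large and $f_0=\gamma_{k^2}$. We abbreviate $\varepsilon=\varepsilon_k$, $\delta=\delta_k$ and $\|u\|=\|u_t\|_{f_t}$.

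*Step 1: a reference plan.* Let $s(t)=k^2$ until the time $t_0=T-k+1\in[1,2)$. Afterwards let $s$ be the strictly increasing solution of $\dot s=v(s)$. By (4.3), $s(T)=e_k$. By Lemma 3,
$$
f_t=\gamma_{s(t)},\qquad u_t=p(s(t))\,\psi'_{s(t)}
$$
is a plan, with running cost $w+p^2/2$.

Waiting costs at most $2\delta$. On the ramp $p=-\sqrt{2\delta}\,e^{-(t-t_0)}$, which costs at most $\delta/2$. Beyond the ramp, the control costs at most $2k\delta^2/\varepsilon^2=2\varepsilon^4$, and $w$ contributes at most $2\delta^2/\varepsilon\le\delta$. The total is at most
$$
4\delta+2\varepsilon^4=o(\varepsilon^2). \tag{4.4}
$$
As this holds for all large $T$, Lemma 1 gives $c_\infty=0$, and hence $V_S\le5A$ for every $S$.

*Step 2: competitive plans stay near the track.* Put $r(f)=\operatorname{dist}_*(f,\gamma(I_k))$, $\kappa=c_0/5$ and $\mathcal U=\{r\le\kappa\varepsilon\}$. The other tracks are at distance at least $c_0\varepsilon$ from $\gamma(I_k)$. Thus $\operatorname{dist}_*(\cdot,\Gamma)=r$ on $\mathcal U$.

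By (2.2), the speed of a plan in $|\cdot|_*$ is at most $\sigma+\bar b+\|u\|$. While $\kappa\varepsilon/2\le r\le\kappa\varepsilon$, its running cost satisfies
$$
\ell\ge\tfrac12\kappa\varepsilon(1+\|u\|^2)\ge c\,\varepsilon(\sigma+\bar b+\|u\|).
$$
Leaving $\mathcal U$ therefore costs at least $c\,\varepsilon^2$. By (4.4), we need only consider plans that remain in $\mathcal U$.

*Step 3: a coordinate along the track.* For $f\in\mathcal U$, let $s_*\in I_k$ realize the distance $r=r(f)$. The function $G(s,f)=\langle\psi_s,f-\gamma_s\rangle$ satisfies $|G(s_*,f)|\le Cr$ and
$$
\partial_sG=-1+\langle\partial_s\psi_s,f-\gamma_s\rangle .
$$
For large $k$ we thus have $\partial_sG\le-\frac12$ on an interval of fixed length centered at $s_*$. In this interval $G(\cdot,f)$ has a unique zero $s(f)$, and $|s(f)-s_*|\le Cr$.

If $f,\hat f\in\mathcal U$ and $|f-\hat f|_*\le\kappa\varepsilon$, property 3 shows that their nearest parameters differ by at most $\varepsilon$. The two zeros then lie in one such interval, and
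$$
|s(f)-s(\hat f)|\le C|f-\hat f|_*.
$$
So $s(f)$ is independent of the choice of $s_*$ and is locally Lipschitz.

Write $s=s(f)$, and let $\bar s$ be its projection onto $I_k$. The quantities $|s-\bar s|$, $|f-\gamma_s|_*$ and $|f-\gamma_{\bar s}|_*$ are at most $Cr$. We fix $\Lambda$, independently of $k$, so large that
$$
F(f)\ge w(\bar s)+r\qquad\text{on }\mathcal U. \tag{4.5}
$$

Along a plan in $\mathcal U$, the function $s(t)=s(f_t)$ is absolutely continuous. Differentiating $G(s(t),f_t)=0$ gives, for almost every $t$,
$$
(1+O(r))\,\dot s=\langle\sigma\psi_s''+(b+u)\psi_s',f_t\rangle .
$$
Here $b(\cdot,f_t)=\sigma(\log\gamma_s)'+\beta(\bar s)\psi_s'+O(r)$ uniformly in $x$, and
$$
\psi_s''+(\log\gamma_s)'\psi_s'=-\partial_s\gamma_s/\gamma_s.
$$
The functions $\partial_s\gamma_s/\gamma_s$ and $(\psi_s')^2$ are bounded in $C^2$. Their integrals against $f_t$ are therefore $O(r)$ and $1+O(r)$, respectively. By the Cauchy–Schwarz inequality, $\xi:=\dot s-\beta(\bar s)$ satisfies
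$$
|\xi|\le(1+Cr)\|u\|+Cr. \tag{4.6}
$$

*Step 4: every optimal plan waits.* Define $\Phi\in C^1(\mathbb R)$ by $\frac{d\Phi}{ds}=p(\bar s)$ and $\Phi(e_k)=0$. Then $\Phi\ge0$, with equality exactly on $[e_k,\infty)$.

We evaluate $p,\beta,w$ at $\bar s$. By (4.2) and (4.6), and because $|p|\le\sqrt{2\delta}$ is small,
$$
\frac d{dt}\Phi(s)=w-\delta-\tfrac12p^2+p\xi\le w-\delta+\tfrac12\|u\|^2+\tfrac12r .
$$
With (4.5), this gives $\ell\ge\delta+\frac d{dt}\Phi(s)+\frac12r$. Hence
$$
\int_0^T\ell\ge\delta T-\Phi(k^2)+\Phi(s(T))+\frac12\int_0^Tr\,dt .
$$
The reference plan has $\ell=\delta+pv$, so its cost is $\delta T-\Phi(k^2)$. It is therefore optimal.

Every optimal plan must consequently have $r\equiv0$, $s(T)=e_k$ and $\ell=\delta+\frac d{dt}\Phi(s)$ almost everywhere. When $r=0$ we have $|\xi|\le\|u\|$ and
$$
\ell-\delta-\frac d{dt}\Phi(s)=\tfrac12(\xi-p)^2+\tfrac12(\|u\|^2-\xi^2).
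$$
Thus $\xi=p$, that is, $\dot s=v(s)$. Since $v>0$ on $(k^2,e_k]$, condition (4.3) forces $s$ to leave $k^2$ exactly at time $t_0\ge1$.

Every optimal plan therefore stays at $f_0$ during $[0,1]$, with running cost $\delta_k$. A loop with $h\le1$ repeats this forever. Finally, $\delta_k$ is comparable to $T^{-1/2-6/N}$ in case (a), and to $T^{-1/2}(\log T)^{-18}$ in case (b). So $\nu\delta_k\ge\mathcal L(T)$ for large $T$, which proves (4.1).

*Step 5: finitely many agents.* Fix $\epsilon>0$. By Step 4 and Proposition 2, there is $\theta>0$ with the following property for all large $M$. If $\mathbf d_1(m_z,f_0)\le\theta$, every plan from $z$ whose cost is within $\eta_Mh$ of the optimum satisfies
$$
\int_0^h\ell\ge\delta h-\epsilon,\qquad\mathbb E\,\mathbf d_1(m_{X_h},f_0)\le\epsilon .
$$
Indeed, a sequence of counterexamples would have a limiting optimal plan that does not wait.

By induction on $i$, $m_{X_{ih}}\to f_0$ in probability, and the expected cost of step $i$ has lower limit at least $\delta h$. Summing over the $S/h$ steps gives the claimed lower bound. The statement on $V_S^M$ follows from Proposition 2. ∎

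## 5 Optimality estimate for a weighted MPC cost

The trap above exploits the abrupt end of the horizon. Decreasing weights were proposed in [23, 24] against a related effect, for dissipative systems with an optimal periodic orbit. With a quadratic weight, neither hypothesis is needed.

This argument also applies to *common controls*, as used in [14]. These are plans with $u^1=\dots=u^M$ if $M<\infty$, and with $u$ independent of $x$ if $M=\infty$. We denote the corresponding value by $V^{\rm com}$.

**Theorem 3.** *Let $M\in\mathbb N\cup\{\infty\}$. In Definition 2, select plans that minimize $\int_0^T(1-t/T)^2\ell\,dt$ up to $\eta h$, and let $J_S$ be the unweighted cost of the loop. With individual controls,*
$$
\limsup_{S\to\infty}\frac{J_S}S\le c_M+\frac{(150+h)A}T+4\eta .
$$
*If only common controls are admitted, then for every $\tau>0$,*
$$
\limsup_{S\to\infty}\frac{J_S}S\le\Big(1+\frac{10\tau+h}T\Big)\sup_\rho\frac{V^{\rm com}_\tau(\rho)}\tau+4\eta .
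$$

The second estimate compares the loop with the optimal cost from the worst initial state.

*Proof.* We use constants $\lambda,D\ge0$ such that from every $\rho$ there is an admissible plan with $\int_0^t(\ell-\lambda)\le D$ for all $t\le T$. We call such a plan *good*.

- For individual controls, take $\lambda=c_M$ and $D=15A$. By Lemma 1, any plan within $5A$ of the optimum is good.
- For common controls, take any $\lambda>\sup_\rho V_\tau^{\rm com}/\tau$ and $D=\lambda\tau$, and concatenate plans of length $\tau$.

Integration by parts shows that a good plan satisfies $\int\varphi\,(\ell-\lambda)\le D\varphi(0)$ for every nonincreasing weight $\varphi\ge0$.

Let $q(t)=(1-t/T)^2$ on $[0,T]$, and $q=1$ for $t<0$. The function $W(\rho)=\inf\int_0^Tq(\ell-\lambda)$ is bounded. For the plan selected from $\mu$, put $G(t)=\int_t^Tq(\ell-\lambda)$ and $t_1=T-h$. Replacing the tail by a good plan gives $G(t)\le Dq(t)+\eta h$. Since $\ell\ge0$, we also have $G(t_1)\ge-\lambda h^3/(3T^2)$.

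The ratio $R(t)=q(t-h)/q(t)$ increases from $1$ to $4$ on $[0,t_1]$. It satisfies $R'q\le4/T$ on $(0,h)$ and $R'q\le4h/T^2$ on $(h,t_1)$. Hence $\int_0^{t_1}R'q\le8h/T$.

Follow the selected plan until $t_1$, and then a good plan for a time $2h$. The part after time $h$ is a competitor for $W(\rho_h)$, so
$$
\begin{aligned}
\int_0^h(\ell-\lambda)+W(\rho_h)&\le\int_0^{t_1}Rq(\ell-\lambda)+Dq(t_1-h)\\
&=G(0)-4G(t_1)+\int_0^{t_1}R'G+\frac{4Dh^2}{T^2}\\
&\le W(\mu)+h\Big(\frac{10D+\lambda h}T+4\eta\Big).
\end{aligned}
$$
Summing over the steps as in the proof of Theorem 1 gives both estimates. ∎

## 6 Conclusion

For individually controlled first-order agents on a torus, with Lipschitz data and quadratic control cost, a horizon of order $\epsilon^{-2}$ guarantees a long-run average loss of at most $\epsilon$. This holds for every number of agents, every noise level and every selection of minimizers. The exponent cannot be lowered uniformly in $M$. With a quadratic weight and bounded sampling steps, a horizon of order $\epsilon^{-1}$ suffices.

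These estimates concern costs and do not assert convergence of the state. The systems in Theorem 2 are Lipschitz, and we do not know whether smooth pairwise interactions allow a better exponent. Second-order models are not covered.

## Appendix A

We collect three standard facts on plans.

**(A1) Superposition.** Let $\rho_t$ be a weakly continuous probability solution of $\partial_t\rho+\operatorname{div}(a\rho)=\sigma\Delta\rho$ with $a\in L^1(\rho_t\,dt)$. Then there is a weak solution of $dX=a_t(X)dt+\sqrt{2\sigma}\,dW$ with $\operatorname{Law}(X_t)=\rho_t$. This is [25, Theorem 2.5], which extends [10]. That theorem allows degenerate diffusion matrices, so it applies to the torus through a smooth embedding in Euclidean space.

**(A2) Projection.** Let $dX=(B(X,\rho_t)+\hat u_t)dt+\sqrt{2\sigma}\,dW$, where $\rho_t=\operatorname{Law}(X_t)$ and $\hat u$ is progressive and square integrable. By Itô's formula, $\rho_t$ and $u_t(x)=\mathbb E[\hat u_t\mid X_t=x]$ form a plan. By Jensen's inequality, its running cost is at most that of the process.

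**(A3) Conditioning.** For $M<\infty$, the map $z\mapsto V_T(\delta_z)$ is continuous, and
$$
\int V_T(\delta_z)\,d\rho(z)\le V_T(\rho).
$$
For continuity, solve (2.1) from a nearby point with the same control process and the same noise, and use Gronwall's lemma and (A2).

For the inequality, realize a plan from $\rho$ and condition on $X_0=z$. For $\rho$-almost every $z$, the conditional law solves the same martingale problem and yields a plan from $\delta_z$. The cost is linear in the law, so integration in $z$ gives the claim. Both arguments apply unchanged to weighted costs and to common controls.

## Appendix B

We prove Proposition 2.

*Upper bound.* Take a mean-field plan from $f_0$ and $M$ independent realizations $Y^i$ of it. Relabel them, as a function of their initial positions, so that they are optimally matched with $z^M$. Let $\xi^i$ be a shortest vector from $Y_0^i$ to $z^{M,i}$, and put $X_t^i=Y_t^i+\xi^i$.

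By the law of large numbers, $\mathbb E\frac1M\sum_i|\xi^i|^2\to0$ and $\mathbb E\,\mathbf d_1(m_{X_t},f_t)\to0$ for each $t$. The process $X$ solves (2.1) with the controls
$$
u_t(Y^i_t)+b(Y^i_t,f_t)-b(X^i_t,m_{X_t}).
$$
As $b$ and $F$ are bounded and Lipschitz, its cost tends to that of the given plan. Thus $\limsup V_T^M(\delta_{z^M})\le V_T^\infty(f_0)$.

*Compactness and lower bound.* The processes $X^M$ have bounded control energy. By (2.1), the $\frac13$-Hölder seminorms of $t\mapsto m_{X_t^M}$ for $\mathbf d_1$ are bounded in expectation. These curves are therefore tight. The vector measures
$$
U^M=\frac1M\sum_iu^i_t\,\delta_{X^{M,i}_t}\,dt
$$
have bounded expected total variation, so they are tight in a Sobolev space of sufficiently negative order.

Let $(f,U)$ be a joint limit in law. For each smooth test function, Itô's formula gives the weak form of the equation up to a martingale with variance $O(1/M)$. Hence, almost surely, $f$ starts at $f_0$ and
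$$
\partial_tf+\operatorname{div}(b(\cdot,f)f+U)=\sigma\Delta f.
$$

For an open time interval $I$, consider
$$
\mathcal E_I(f,U)=\sup_{\zeta\in C_c^\infty(I\times\mathbb T^d;\,\mathbb R^d)}\Big\{\langle\zeta,U\rangle-\frac12\iint|\zeta|^2df_t\,dt\Big\}.
$$
This functional is lower semicontinuous. It is finite exactly when $U=uf_t\,dt$ on $I$ with $u\in L^2(f_t\,dt)$, and it then equals $\frac12\int_I\int|u|^2df_t\,dt$. For the particle system it is at most $\frac1{2M}\sum_i\int_I|u^i|^2dt$.

The limit is therefore almost surely a plan. Its expected cost on $(0,h)$, and on $(0,T)$, is at most the lower limit of the corresponding particle costs. Every plan from $f_0$ costs at least $V_T^\infty(f_0)$. Together with the upper bound, this shows that the values converge and that the limit is almost surely optimal. ∎
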